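# A Short Proof of Strong Convergence of the Hybrid Steepest Descent Method for Split Variational Inclusion and Constrained Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deepho and Kumam proposed an implicit and an explicit iteration for a split variational inclusion and a smooth constrained convex minimization problem that have a common solution in a Hilbert space. We derive the strong convergence of both iterations from one inequality, without asymptotic regularity, weak compactness, or demiclosedness. We include two conditions that their proofs use and their statements omit, and we show that neither can be dropped. These are a bound on the splitting step in terms of the linear operator and, for the explicit iteration, divergence of the sum of the steepest descent steps. Their assumption that the gradient steps have bounded variation turns out to be unnecessary.

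## 1. Introduction

Many inverse problems ask for a point that minimizes a convex cost while the point and its image under a linear map satisfy further constraints. Fixed-point methods handle each requirement by a separate nonexpansive mapping and then compose these mappings.

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed, and convex, and let $f$ be a convex function with $L$-Lipschitzian gradient. We write $U$ for the solution set of the *constrained convex minimization problem*
$$\text{minimize } f(x)\quad\text{subject to } x\in C. \tag{1}$$
Given a bounded linear operator $A:H_1\to H_2$ and maximal monotone operators $B_i$ on $H_i$, we write $\Gamma$ for the solution set of the *split variational inclusion problem*
$$0\in B_1x,\qquad 0\in B_2(Ax), \tag{2}$$
which is a case of a problem posed by Moudafi [1].

Byrne et al. [2] solved (2) by iterating
$$T=J_\lambda^{B_1}\bigl(I+\xi A^*(J_\lambda^{B_2}-I)A\bigr),\qquad J_\lambda^{B}=(I+\lambda B)^{-1}, \tag{3}$$
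and Kazmi and Rizvi [3] combined $T$ with a viscosity step. In 2011, Xu [4] studied (1) through the decomposition
$$P_C(I-\gamma_n\nabla f)=\beta_nI+(1-\beta_n)S_n,\qquad \beta_n=\frac{2-\gamma_nL}{4}, \tag{4}$$
which defines a nonexpansive mapping $S_n$ when $0<\gamma_n<2/L$.

In 2014, Deepho and Kumam [5] inserted (3) and (4) into Yamada's hybrid steepest descent method [6], in the form given by Tian [7]. With $V$ Lipschitzian and $D$ strongly positive, their implicit and explicit schemes are
$$u_n=Tx_n,\qquad x_n=\alpha_n\varsigma Vu_n+(I-\mu\alpha_nD)S_nu_n, \tag{5}$$
$$u_n=Tx_n,\qquad x_{n+1}=\alpha_n\varsigma Vu_n+(I-\mu\alpha_nD)S_nu_n. \tag{6}$$
Their Theorems 10 and 11 assert, under conditions on the parameters, that both schemes converge strongly to the point $x^*\in\Omega:=U\cap\Gamma$ satisfying
$$\langle(\varsigma V-\mu D)x^*,\,q-x^*\rangle\le0\qquad\text{for all }q\in\Omega. \tag{7}$$

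Such results descend from the theorems of Browder [8], Halpern [9], and Wittmann [10]. The shortest earlier route to (6) that we know is to reduce it to a Halpern iteration, by the method of Suzuki [11] and of Aoyama and Kimura [12], and then to apply the theorem of Aoyama et al. [13]; see also Chancelier [14]. Written out in full, that route has the same stages as the proof in [5]. One estimates $S_{n+1}-S_n$, proves the asymptotic regularity $\|x_{n+1}-x_n\|\to0$, deduces that the fixed-point residual vanishes, bounds an upper limit of inner products, and solves a second recurrence. Weak compactness can be avoided, as in Kohlenbach [15] and in Dumitru and Leuştean [16], but those arguments still go through asymptotic regularity.

In this paper we omit all of these stages except the last. We apply the Lipschitz estimate for one step of the method at two points, the solution $x^*$ and a nearby point $z$ that does not depend on $n$, and add the results. The inequality so obtained settles (5) by substitution and (6) by summation. Since $S_{n+1}$ is never compared with $S_n$, the hypothesis $\sum|\beta_{n+1}-\beta_n|<\infty$ of [5] is not needed. We do assume $\xi\|A\|^2<2$ and, for (6), $\sum\alpha_n=\infty$. The proofs in [5] use $\xi\|A\|^2<1$ and $\sum\alpha_n=\infty$, and Remark 7 shows that the printed statements fail without such conditions.

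The closest precedent we know is the proof of Shioji and Takahashi [17]. They also compare the iterates with a point of Browder's path, cancel the resulting squared distances by a Banach limit, and then use asymptotic regularity to pass to an upper limit. Here the squared distances are instead made part of the quantity being estimated. The telescoping of such distances is also familiar from proofs of Baillon's ergodic theorem [18].

## 2. Preliminaries

Let $H$ be a real Hilbert space. All limits are norm limits, and $F(W)$ is the set of fixed points of $W$. We use the Banach contraction principle and the following textbook facts [19].

If $W:H\to H$ is nonexpansive, then $I-W$ is monotone and $F(W)$ is closed and convex. For a nonempty closed convex set $C$ and $p\in C$,
$$p=P_Cu\iff\langle u-p,\,q-p\rangle\le0\quad\text{for all }q\in C. \tag{8}$$
Projections and resolvents of maximal monotone operators are *firmly nonexpansive*, which for a mapping $J$ means that
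$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2. \tag{9}$$
This condition is symmetric in $J$ and $I-J$. It is equivalent to $\|Jx-Jy\|^2\le\langle x-y,Jx-Jy\rangle$, and also to the nonexpansiveness of $2J-I$. Finally, if $f:H\to\mathbb R$ is convex and differentiable with $L$-Lipschitzian gradient, $L>0$, then $I-(2/L)\nabla f$ is nonexpansive (the Baillon–Haddad theorem).

The first lemma is Browder's theorem. We include its proof, which follows Halpern [9].

**Lemma 1** (see [8, 9]). *Let $W:H\to H$ be nonexpansive with $F(W)\ne\emptyset$, and let $u\in H$. For each $t>0$ there is a unique $z_t$ with*
$$z_t-Wz_t=t(u-z_t), \tag{10}$$
*and $z_t\to P_{F(W)}u$ as $t\downarrow0$.*

*Proof.* Equation (10) says that $z_t$ is the fixed point of the contraction $z\mapsto(Wz+tu)/(1+t)$. The point $z_0=P_{F(W)}u$ satisfies (10) with $t=0$. Put $w_t=u-z_t$. For $0\le s<t$, the monotonicity of $I-W$ gives
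$$0\le2\langle w_s-w_t,\,tw_t-sw_s\rangle=(t-s)\bigl(\|w_s\|^2-\|w_t\|^2\bigr)-(t+s)\|w_s-w_t\|^2,$$
and hence $\|z_s-z_t\|^2\le\|w_s\|^2-\|w_t\|^2$. As $t\downarrow0$, therefore, $\|w_t\|$ increases to a limit not exceeding $\|w_0\|$, and $z_t$ is Cauchy. Its limit belongs to $F(W)$ by (10) and is no farther from $u$ than $z_0$ is, so it equals $z_0$. $\square$

The next lemma contains the inequality on which both theorems rest.

**Lemma 2.** *Let $c\in(0,1]$, $\{\alpha_n\}\subset(0,1)$, and $p,v\in H$. Suppose that the mappings $G_n,W:H\to H$ satisfy*

(a) *$\|G_nx-G_ny\|\le(1-c\alpha_n)\|x-y\|$ for all $x,y\in H$;*

(b) *$G_np=p+\alpha_nv$;*

(c) *$G_nx\to Wx$ for every $x\in H$, $F(W)\neq\emptyset$, and $p=P_{F(W)}(p+v)$.*

*Let $K$ be a closed ball with center $p$ and radius $r\ge\|v\|/c$. Then $G_n(K)\subset K$ for all $n$. Moreover, for every $\varepsilon>0$ there are a bounded function $h:K\to[0,\infty)$ and an index $n_0$ such that, for all $n\ge n_0$ and $x\in K$,*
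$$\|G_nx-p\|^2+\alpha_nh(G_nx)\le(1-c\alpha_n)\|x-p\|^2+\alpha_nh(x)+\varepsilon\alpha_n. \tag{11}$$

*Proof.* For $x\in K$, (a) and (b) give $\|G_nx-p\|\le(1-c\alpha_n)r+\alpha_n\|v\|\le r$.

The pointwise limit $W$ is nonexpansive. By Lemma 1 with $u=p+v$, we can fix $t>0$ such that $z=z_t$ and $d=\|z-p\|$ satisfy $2d(\|v\|+r+d)<\varepsilon$. Set
$$h(x)=\frac{\|x-z\|^2}{t},\qquad v_n=\frac{z-G_nz}{t}.$$
By (c) and (10), $v_n\to p+v-z$, so $\|v-v_n\|\to d$.

Let $x\in K$ and $y=G_nx$. Expanding the middle terms below and using (a), we get
$$\begin{aligned}
\|y-p\|^2-2\alpha_n\langle v,y-p\rangle&\le\|y-G_np\|^2\le(1-c\alpha_n)\|x-p\|^2,\\
\|y-z\|^2+2t\langle v_n,y-z\rangle&\le\|y-G_nz\|^2\le\|x-z\|^2.
\end{aligned} \tag{12}$$
Add $\alpha_n/t$ times the second line to the first. The result is (11) with $\varepsilon$ replaced by
$$\begin{aligned}
2\langle v,y-p\rangle-2\langle v_n,y-z\rangle&=2\langle v,z-p\rangle+2\langle v-v_n,y-z\rangle\\
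&\le2d\|v\|+2\|v-v_n\|(r+d).
\end{aligned}$$
The last expression does not depend on $x$ and tends to $2d(\|v\|+r+d)<\varepsilon$. $\square$

## 3. Main Results

We keep the notation of (1)–(4) and work under the following assumptions.

- **(A1)** The function $f:H_1\to\mathbb R$ is convex and differentiable, $\nabla f$ is $L$-Lipschitzian with $L>0$, and $\Omega=U\cap\Gamma\ne\emptyset$.
- **(A2)** $\lambda>0$, $\xi>0$, and $\xi\|A\|^2<2$.
- **(A3)** The mapping $V:H_1\to H_1$ is $l$-Lipschitzian, and $D$ is a bounded linear operator on $H_1$ with $\langle Dx,x\rangle\ge\bar\varsigma\|x\|^2$, where $\bar\varsigma>0$. The constants satisfy $0<\mu<2\bar\varsigma/\|D\|^2$, $\varsigma>0$, and $\varsigma l<\tau:=\mu(\bar\varsigma-\mu\|D\|^2/2)$.
- **(A4)** $\alpha_n\in(0,1)$, $\gamma_n\in(0,2/L)$, $\alpha_n\to0$, and $\beta_n\to0$.

The case in which $\nabla f$ and $V$ are given only on $C$ is covered in Remark 8. Define
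$$G_n=\alpha_n\varsigma VT+(I-\mu\alpha_nD)S_nT,\qquad S=P_C\Bigl(I-\frac2L\nabla f\Bigr). \tag{13}$$
Then (5) reads $x_n=G_nx_n$ and (6) reads $x_{n+1}=G_nx_n$. We first check that Lemma 2 applies. The computations are standard ones; compare [2, 4, 6, 19].

**Proposition 3.** *Under (A1)–(A4), the inequality (7) has a unique solution $x^*\in\Omega$. The mappings $G_n$ satisfy (a)–(c) of Lemma 2 with*
$$c=\tau-\varsigma l,\qquad p=x^*,\qquad v=(\varsigma V-\mu D)x^*,\qquad W=ST.$$

*Proof.* *Step 1. The mappings $S_n$ are nonexpansive, fix $U$, and converge pointwise to $S$, and $F(S)=U$.*

Put $N=I-(2/L)\nabla f$ and $a_n=\gamma_nL/2\in(0,1)$. Both $N$ and $I-\gamma_n\nabla f=(1-a_n)I+a_nN$ are nonexpansive. By (4),
$$S_n=\frac{a_nN+(2P_C-I)(I-\gamma_n\nabla f)}{1+a_n},$$
a convex combination of nonexpansive mappings. By (8) and the first-order optimality condition, $F(P_C(I-\gamma\nabla f))=U$ for every $\gamma>0$. Thus $F(S_n)=F(S)=U$. Since $\beta_n\to0$ and $\gamma_n\to2/L$, (4) gives $S_nx\to Sx$ for each $x$. In particular, $S$ is nonexpansive.

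*Step 2. The mapping $T$ is nonexpansive and fixes $\Gamma$, and $F(ST)=\Omega$.*

The mapping $E_i=I-J_\lambda^{B_i}$ is firmly nonexpansive and has the same zeros as $B_i$. Write $T=J_\lambda^{B_1}Q$ with $Q=I-\xi A^*E_2A$. Clearly $T$ fixes each point of $\Gamma$, so $\Omega\subset F(ST)$. Using (9) and then expanding the square, we obtain
$$\begin{aligned}
\|Tx-Ty\|^2+\|E_1Qx-E_1Qy\|^2&\le\|Qx-Qy\|^2\\
&\le\|x-y\|^2-\xi\bigl(2-\xi\|A\|^2\bigr)\|E_2Ax-E_2Ay\|^2.
\end{aligned} \tag{14}$$
Hence $T$ is nonexpansive. If $x=STx$ and $y\in\Omega$, then $\|x-y\|\le\|Tx-Ty\|$, so (14) forces $E_2Ax=0$ and $E_1Qx=0$. Thus $Qx=x$ and $x\in\Gamma$. It follows that $x=STx=Sx$, and so $x\in\Omega$.

*Step 3. Conditions (a)–(c) hold.*

For every $x$,
$$\|(I-\mu D)x\|^2\le\bigl(1-2\mu\bar\varsigma+\mu^2\|D\|^2\bigr)\|x\|^2=(1-2\tau)\|x\|^2.$$
Therefore $0<c\le\tau\le1/2$ and $\|I-\mu D\|\le1-\tau$. By convexity of the norm, $\|I-\mu\alpha_nD\|\le1-\alpha_n\tau$, which with Steps 1 and 2 gives (a).

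The set $\Omega=F(ST)$ is closed and convex, and $P_\Omega(I-\mu D+\varsigma V)$ is a $(1-c)$-contraction. By (8), its fixed point $x^*=P_\Omega(x^*+v)$ is the unique solution of (7). Since $Tx^*=S_nx^*=x^*$, we have (b). Finally, $\alpha_n\to0$ and Step 1 give $G_nx\to STx$, which completes (c). $\square$

### 3.1. An Implicit Iteration Method

**Theorem 4.** *Assume (A1)–(A4). Then (5) determines a unique sequence $\{x_n\}$, and this sequence converges strongly to the solution $x^*\in\Omega$ of (7).*

*Proof.* Apply Lemma 2 with the data of Proposition 3. The contraction $G_n$ maps the closed ball $K$ into itself, so its unique fixed point $x_n$ lies in $K$. Given $\varepsilon>0$, put $x=x_n$ in (11). The terms containing $h$ cancel, leaving $c\|x_n-x^*\|^2\le\varepsilon$ for all $n\ge n_0$. $\square$

### 3.2. An Explicit Iteration Method

**Theorem 5.** *Assume (A1)–(A4) and*
$$\sum_{n}\alpha_n=\infty,\qquad\sum_{n}|\alpha_{n+1}-\alpha_n|<\infty. \tag{15}$$
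*Then, for every $x_0\in H_1$, the sequence generated by (6) converges strongly to the solution $x^*\in\Omega$ of (7).*

*Proof.* Apply Lemma 2 with the data of Proposition 3, taking $K$ large enough to contain $x_0$. Then $K$ contains every $x_n$. Given $\varepsilon>0$, take $h$ as in (11) and set
$$M=\sup_Kh,\qquad b_n=\|x_n-x^*\|^2+\alpha_{n-1}h(x_n).$$
For all large $n$ we have $cM\alpha_{n-1}\le\varepsilon$, and (11) with $x=x_n$ gives
$$\begin{aligned}
b_{n+1}&\le(1-c\alpha_n)b_n+(\alpha_n-\alpha_{n-1}+c\alpha_n\alpha_{n-1})h(x_n)+\varepsilon\alpha_n\\
&\le(1-c\alpha_n)b_n+2\varepsilon\alpha_n+M|\alpha_n-\alpha_{n-1}|.
\end{aligned}$$
By induction, for all large $m$ and all $n\ge m$,
$$b_{n+1}\le\frac{2\varepsilon}{c}+b_m\prod_{k=m}^n(1-c\alpha_k)+M\sum_{k=m}^n|\alpha_k-\alpha_{k-1}|.$$
Let $n\to\infty$ and then $m\to\infty$. By (15), the last two terms vanish. Hence $\limsup_n\|x_n-x^*\|^2\le\limsup_nb_n\le2\varepsilon/c$, and $\varepsilon$ was arbitrary. $\square$

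A constant mapping $V$ gives the anchored scheme of [5, Corollary 12].

**Corollary 6.** *Let $u\in H_1$, and assume (A1)–(A4) with $V\equiv u$ and $l=0$, together with (15). Then every sequence satisfying*
$$x_{n+1}=\alpha_n\varsigma u+(I-\mu\alpha_nD)S_nTx_n$$
*converges strongly to the unique $x^*\in\Omega$ with $\langle\varsigma u-\mu Dx^*,q-x^*\rangle\le0$ for all $q\in\Omega$.*

We close by comparing our hypotheses with those printed in [5].

**Remark 7.** Two conditions used in the proofs of [5] are missing from its statements, and neither can be omitted. In both examples below, $H_1=H_2=C=\mathbb R$, $B_1=0$, $D=I$, $\mu=L=l=1$, $\varsigma=1/4$, and $\xi=1/2$.

(i) Theorem 11 of [5] does not list $\sum\alpha_n=\infty$, although its proof needs this condition to apply Lemma 2 of that paper. Take $f=0$, $V=0$, $A=I$, $B_2=0$, and $\alpha_n=\beta_n=(n+2)^{-2}$. Then $x^*=0$, whereas $x_{n+1}=(1-\alpha_n)x_n$ tends to $x_0/2$.

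(ii) The statements in [5] require $\xi<1/L$, where $L$ is the Lipschitz constant of $\nabla f$. Inequality (44) of that paper also uses $L$ as a bound for $\|A\|^2$, and under that reading (A2) holds. With no relation between $\xi$ and $A$, both theorems fail. Take $f(x)=x^2/2$, $V\equiv1$, $A=2I$, $\alpha_n=1/(n+2)$, and $\beta_n=\alpha_n^2$, and let $B_2$ be the normal cone operator of $\{0\}$. Then $\Omega=\{0\}$, $T=-I$, and $S_n=-\frac{1-3\beta_n}{1-\beta_n}I$. Hence
$$G_nx=\alpha_n\varsigma+(1-\theta_n)x,\qquad\text{where }\theta_n\in(0,1)\text{ and }\theta_n/\alpha_n\to1.$$
Both (5) and (6) therefore converge to $\varsigma\notin\Omega$. Here $\xi\|A\|^2=2$, so the bound in (A2) is sharp.

**Remark 8.** In [5], $f$ and $V$ are introduced on $C$ only, and the nonexpansiveness of $S_n$ is included in the statements. Under that reading, (5) and (6) make sense only when every $u_n$ lies in $C$. Our proofs cover every such sequence. Replace $V$, $S_n$, and $S$ by $VP_C$, $S_nP_C$, and $SP_C$, which changes neither the sequence nor (7). The mappings $S_nP_C$ are nonexpansive, fix $U$, and converge pointwise to $SP_C$. Also $F(SP_C)=U$, because $S$ takes its values in $C$. These are the conclusions of Step 1 of Proposition 3, and nothing else about $f$ is used afterward.

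## References

[1] A. Moudafi, "Split monotone variational inclusions," *Journal of Optimization Theory and Applications*, vol. 150, pp. 275–283, 2011.

[2] C. Byrne, Y. Censor, A. Gibali, and S. Reich, "The split common null point problem," *Journal of Nonlinear and Convex Analysis*, vol. 13, pp. 759–775, 2012.

[3] K. R. Kazmi and S. H. Rizvi, "An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping," *Optimization Letters*, vol. 8, pp. 1113–1124, 2014.

[4] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[5] J. Deepho and P. Kumam, "The hybrid steepest descent method for split variational inclusion and constrained convex minimization problems," *Abstract and Applied Analysis*, vol. 2014, Article ID 365203, 13 pages, 2014.

[6] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

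[7] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Analysis*, vol. 73, pp. 689–694, 2010.

[8] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[9] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[10] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[11] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[12] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[13] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

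[14] J.-P. Chancelier, "Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces," arXiv:0712.1172, 2007.

[15] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[16] N. Dumitru and L. Leuştean, "Rates of metastability for a generalization of the Halpern iteration," arXiv:2611.27798, 2026.

[17] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[18] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 280, pp. 1511–1514, 1975.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.
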